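# False defects of $L^q$-regularization for the planar inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether $L^q$–$H^1$ regularization finds the support of a sparse Robin coefficient. The domain is a polygon with one inaccessible side, and the conductivity and reference coefficient are constant. The defect is continuous and piecewise $C^2$, the box constraints are inactive, and the flux through the inaccessible side does not vanish. We let the two regularization parameters tend to zero at comparable rates, with noise $O(\sqrt\beta)$, where $\beta$ is the weight of the $H^1$-term. For each $q\in(0,1)$, every global minimizer then develops false defects in every undamaged interval $U$. Their number of sign alternations is asymptotic to $\frac1{2\pi}\log(1/\beta)\int_U|\partial_n\omega|$, where $\omega$ is the harmonic measure of the accessible boundary. The count is unchanged by thresholding at any fixed positive power of $\beta$. If the defect has nonzero slope at an edge, the same law holds for $1\le q\le2$. We also find the exact exponent of the interior error of the state, and show that knowing one undamaged interval strictly improves it.

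**Keywords:** Inverse Robin problem, $L^q$-regularization, support recovery, harmonic measure

**MSC 2020:** 65N21, 65J20, 35R30, 31A05

## 1 Introduction

We study the recovery of the coefficient $\gamma$ in

$$
\begin{cases}-\Delta u=f&\text{in }\Omega,\\ \partial_nu=v_c&\text{on }\Gamma_c,\\ \partial_nu+\gamma u=\gamma u_a&\text{on }\Gamma_i\end{cases}\tag{1.1}
$$

from one noisy measurement $g^\delta$ of the solution $u(\gamma)$ on the accessible boundary $\Gamma_c$. This is a standard model of corrosion on the inaccessible boundary $\Gamma_i$ [10]. Damage is often confined to a few short arcs, outside which the true coefficient $\widehat\gamma$ equals a known reference value $\gamma^\dagger$. The purpose of the measurement is to find those arcs.

Sun, Jiao, Jin and Lu [17] used an $L^1$-penalty for this task. Fan, Jiao, Lu and Sun [5], building on [11], proposed an exponent $q<1$ in order to capture the support more accurately. Their functional and admissible set are

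$$
J_{\lambda,\beta}(\gamma)=\frac12\|u(\gamma)-g^\delta\|^2_{L^2(\Gamma_c)}+\lambda\int_{\Gamma_i}|\gamma-\gamma^\dagger|^q\,ds+\frac\beta2|\gamma|^2_{H^1(\Gamma_i)},
$$

$$
\mathcal A=\{\gamma\in H^1(\Gamma_i):0<\underline\gamma\le\gamma\le\overline\gamma\}.
$$

**Problem 1.1.** Find a global minimizer of $J_{\lambda,\beta}$ over $\mathcal A$.

They proved that minimizers exist, by an argument that covers all $0<q\le2$. They also showed convergence in $L^2$ when $\lambda/\beta$ is fixed, $\beta\to0$ and $\delta^2/\beta\to0$, where $\delta$ is the noise level. Their evidence for recovery of the support is numerical.

Related theory suggests that the support should be recovered. In regression, $\ell^q$-estimators with $q<1$ can perform as well as if the support were known [8], and in sequence spaces they have favorable convergence rates [6]. Under additional conditions on the operator and the solution, supports or level sets are recovered by $\ell^1$-penalties [13], measure norms [3] and total variation [9]. None of these results applies to Problem 1.1.

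We show that the opposite happens. Let $\omega$ be the bounded harmonic function equal to $1$ on $\Gamma_c$ and $0$ on $\Gamma_i$. Under assumptions (A1)–(A4) below, which allow the parameter rule of [5], the reconstructed perturbation changes sign

$$
(1+o(1))\,\frac{\log(1/\beta)}{2\pi}\int_U|\partial_n\omega|\,ds
$$

times in every undamaged interval $U$. The leading term depends neither on $q$, nor on the true defect, nor on the noise. Thus the reconstructions converge uniformly, while their supports become dense in $\Gamma_i$. To our knowledge, no such law was previously known for a sparsity-regularized inverse problem.

The closest precedents are in approximation theory: Kadec's theorem on alternation points [12], the Jentzsch–Szegő theorems of [1], and Saff's principle of contamination [16]. From this tradition we take the principle that an extremal growth rate forces zeros to equidistribute. The relation between spectral gaps and sign changes is also classical, see [4]. Upper bounds by harmonic measure for the Cauchy problem are discussed in [2]. The main new step is to show that the minimizers of the nonconvex Problem 1.1 attain the extremal rate along the whole sequence. Otherwise they would reproduce the truth at frequencies which the data cannot see, and changing those frequencies would lower the penalty.

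Section 2 states the results and gives a priori estimates. Section 3 shows that the extremal rate produces false defects, and Section 4 shows that minimizers attain this rate. Section 5 obtains the matching upper bound from the optimality system and completes the proofs.

The following assumptions are used throughout. We fix $0<q\le2$ and write $w=\gamma-\gamma^\dagger$ and $\widehat w=\widehat\gamma-\gamma^\dagger$.

* **(A1)** $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz polygon, $\Gamma_i$ is one open side, and $\Gamma_c=\partial\Omega\setminus\overline{\Gamma_i}$. The coefficient $\gamma^\dagger$ is constant, and $f\in L^2(\Omega)$, $v_c\in L^2(\Gamma_c)$, $u_a\in H^1(\Gamma_i)$.
* **(A2)** $\widehat w\not\equiv0$ is continuous, has compact support in $\Gamma_i$, and is $C^2$ on each of finitely many closed intervals covering $\overline{\Gamma_i}$. The set $\{\widehat w\ne0\}$ has finitely many components. If $q\ge1$, we also require a nonzero one-sided derivative at some boundary point of $\operatorname{supp}\widehat w$.
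* **(A3)** $\underline\gamma<\widehat\gamma<\overline\gamma$ and $u(\widehat\gamma)\ne u_a$ everywhere on $\overline{\Gamma_i}$.
* **(A4)** The parameters and data run through a sequence with $\beta\to0$ and, for a fixed $M$,
$$M^{-1}\le\lambda/\beta\le M,\qquad\|g^\delta-u(\widehat\gamma)\|^2_{L^2(\Gamma_c)}\le M\beta.$$

We suppress the sequence index and put
$$k=\tfrac12\log(1/\beta),\qquad\mu=\lambda/\beta.$$
Constants $C,c>0$ are independent of the index, and all statements concern large $k$. A quantity is *negligible*, written $O(k^{-\infty})$, if it is $O(k^{-n})$ for every $n$. The Fourier transform is $\mathcal F\phi(\xi)=\int\phi(x) e^{-i\xi x}dx$.

## 2 False defects and a priori estimates

A *sound interval* is a compact interval of positive length in $\Gamma_i\setminus\operatorname{supp}\widehat w$. Let $U$ be such an interval and $0<\sigma\le\infty$, with the convention $\beta^\infty=0$. We define $N_\sigma(U)$ as the supremum of all $N$ for which $U$ contains $N+1$ ordered points where $w$ has alternating signs and $|w|>\beta^\sigma$. It is zero if there are no such points. These points lie in different components of $\{w\ne0\}$.

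**Theorem 2.1.** *Assume (A1)–(A4), and let $\gamma$ be any sequence of solutions of Problem 1.1. For every sound interval $U$ and every $\sigma\in(0,\infty]$,*

$$
\lim\frac{N_\sigma(U)}{\log(1/\beta)}=\frac1{2\pi}\int_U|\partial_n\omega|\,ds.\tag{2.1}
$$

*Moreover, $\gamma\to\widehat\gamma$ uniformly, whereas $\operatorname{supp}(\gamma-\gamma^\dagger)\to\overline{\Gamma_i}$ in the Hausdorff distance.*

The failure to find the support costs a power of $\beta$ in the state.

**Theorem 2.2.** *Under the same assumptions, let $B\subset\Omega$ be a closed disc and $\omega_B=\min_B\omega$. Then*

$$\|u(\gamma)-u(\widehat\gamma)\|_{L^\infty(B)}=\beta^{\omega_B/2+o(1)}.$$

*If instead $J_{\lambda,\beta}$ is minimized under the additional constraint $\gamma=\gamma^\dagger$ on one fixed sound interval, this error is $O(\beta^{\omega_B/2+c})$ for some $c>0$.*

We call a sequence in $\mathcal A$ *competitive* if $J_{\lambda,\beta}(\gamma)\le J_{\lambda,\beta}(\widehat\gamma)$. Both sequences in Theorem 2.2 are competitive. Until the end of Section 3, this is the only property we use.

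For $\nu\in L^2(\partial\Omega)$, let $S\nu\in H^1(\Omega)$ be the harmonic function with $(\partial_n+\gamma^\dagger1_{\Gamma_i})S\nu=\nu$. Functions on $\Gamma_i$ are extended by zero when $S$ is applied. By the theorem of Nečas [14, Theorem 4.24], an $H^1(\Omega)$ function whose Laplacian and normal derivative are in $L^2$ has an $H^1$ trace, and

$$\|S\nu\|_{H^1(\partial\Omega)}\le C\|\nu\|_{L^2(\partial\Omega)}.\tag{2.2}$$

On $\Gamma_i$ we define

$$z=u_a-u(\gamma),\quad\widehat z=u_a-u(\widehat\gamma),\quad h=wz,\quad\widehat h=\widehat w\widehat z,\quad v=h-\widehat h.$$

The Robin condition reads $(\partial_n+\gamma^\dagger)u=\gamma^\dagger u_a+h$. Hence $u(\gamma)-u(\widehat\gamma)=Sv$. The residual on $\Gamma_c$ is denoted by $r=u(\gamma)-g^\delta$.

**Lemma 2.3.** *For a competitive sequence, $w,z,h,v$ are bounded in $H^1(\Gamma_i)$, and*
$$\|r\|_{L^2(\Gamma_c)}+\|Sv\|_{L^2(\Gamma_c)}\le Ce^{-k}.$$
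*Furthermore $w\to\widehat w$, $z\to\widehat z$ and $v\to0$ uniformly.*

*Proof.* We have $J_{\lambda,\beta}(\gamma)\le C\beta$. This gives the displayed estimate and the bound on $w$. The states are bounded in $H^1(\Omega)$, so $v$ is bounded in $L^2$. By (2.2), $z=\widehat z-Sv$ is bounded in $H^1$, and then so are $h$ and $v$.

If $v_0$ is a uniform limit of a subsequence of $v$, then $Sv_0$ has zero Cauchy data on $\Gamma_c$, so $v_0=0$. Thus $v\to0$ and $z\to\widehat z$ uniformly. By (A3), $w=h/z\to\widehat w$ uniformly. □

In particular, $|z|\ge c$, the sign of $z$ is constant, and the box constraints are inactive.

Choose a complex coordinate $Z$ in which $\Gamma_i$ is real and $\Omega$ lies locally above it. Let $\zeta=x+iy$ map $\Omega$ conformally onto $\Sigma=\{0<y<1\}$, taking $\Gamma_i$ onto $\mathbb R$. Then $y=\omega$. We identify functions and sets with their images under this map.

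On $\Gamma_i$, the factor $\rho=ds/dx=1/|\partial_n\omega|$ is smooth and positive. By the Schwarz–Christoffel formula, $\rho+1/\rho\le Ce^{C|x|}$. From now on, lengths $|I|$ and primes refer to the variable $x$. In these terms, (2.1) says that $N_\sigma(U)\sim k|U|/\pi$.

Let $Q$ be holomorphic in $\Omega$ with $\operatorname{Re}Q=Sv$. Since $\partial_nSv=0$ on the connected set $\Gamma_c$, we may require $\operatorname{Im}Q=0$ there. Put

$$G=\gamma^\dagger Q-i\,dQ/dZ.\tag{2.3}$$

**Lemma 2.4.** *The function $G$ is continuous up to $\Gamma_i$, where $\operatorname{Re}G=v$. On each compact subset of $\Omega\cup\Gamma_i$,*

$$|Q|\le Ce^{-ky},\qquad|G|\le Cke^{-ky}.\tag{2.4}$$

*Proof.* The tangential derivative of $\operatorname{Im}Q$ is $\partial_nSv$. Hence $Q$ is bounded in $H^1(\partial\Omega)$, and therefore in $C(\overline\Omega)$.

On $\Gamma_c$ we have $\log|Q|\le-k+e^k|Q|$, and the last term is bounded in $L^2(\Gamma_c)$. The Poisson kernel of $\Omega$ is bounded in $L^2(\Gamma_c)$ for poles in a compact subset of $\Omega\cup\Gamma_i$. Indeed, at a corner of angle $\theta<2\pi$ it is $O(\mathrm{dist}^{\pi/\theta-1})$. Subharmonicity now gives $\log|Q|\le-k\omega+C$.

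The Neumann data of $Sv$ on $\Gamma_i$ are bounded in $H^1\subset C^{1/2}$. By the Schauder estimate, $G$ is continuous and locally uniformly bounded up to $\Gamma_i$. Its real part there is $(\gamma^\dagger+\partial_n)Sv=v$. This proves the bound on $G$ for $y\le2/k$. For larger $y$, apply Cauchy's estimate to $Q$ on discs of radius $1/k$ in $\Sigma$. □

## 3 Saturation and the lower bound

We call a competitive sequence *saturated* if (2.4) is exponentially sharp, in the sense that

$$k^{-1}\log|G|\to-y\quad\text{in }L^1_{\rm loc}(\Sigma).$$

We first record two facts from potential theory.

**Lemma 3.1.** *Let $\Psi_k$ be subharmonic, or identically $-\infty$, on a domain, and locally uniformly bounded above.*

1. *Either $\Psi_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\Psi$. Along such a subsequence, $\limsup\sup_K\Psi_k\le\sup_K\Psi$ for every compact $K$.*
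2. *Suppose that the domain is $\{0<y<y_0\}$, that the upper bound is uniform on bounded sets, and that $\Psi_k$ converges in $L^1_{\rm loc}$. Then it converges in $L^1(I\times(0,y_1))$ for bounded intervals $I$ and $y_1<y_0$.*

*Proof.* Part 1 is [7, Theorem 4.1.9]. For part 2, enclose the rectangle in a bounded smooth Jordan subdomain of the strip. Map this subdomain conformally onto the unit disc; the derivative of the map is bounded above and below. The circular means of the nonnegative superharmonic functions $C-\Psi_k$ decrease with the radius. Their integrals over a boundary annulus of width $\eta$ are therefore $O(\eta)$, uniformly in $k$, which proves the claim. □

**Proposition 3.2.** *For a saturated sequence, every sound interval $U$ and every $\sigma\in(0,\infty]$,*
$$\liminf N_\sigma(U)/k\ge|U|/\pi.$$

*Proof.* It suffices to consider finite $\sigma$. Truncate $v$ at the levels $\pm\beta^\sigma\|z\|_\infty$, and multiply the result by a fixed smooth cutoff equal to one on $U$. The function $T$ so obtained satisfies

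$$\|\mathcal FT\|_{L^1}\le C\|T\|_{L^2}^{1/2}\|T'\|_{L^2}^{1/2}\le Ce^{-\sigma k}.$$

Set
$$G_1=G-\frac1\pi\int_0^\infty\mathcal FT(\xi)e^{i\xi\zeta}d\xi,\qquad y_0=\tfrac12\min(\sigma,1).$$
Since $|G_1-G|\le Ce^{-\sigma k}$, the functions $k^{-1}\log|G_1|$ tend to $-y$ locally in measure on $\{0<y<y_0\}$. By Lemma 3.1 they converge locally in $L^1$ up to the real axis.

On $U$ we have $v=wz$, so $\operatorname{Re}G_1=v-T$ has at most $N=N_\sigma(U)$ sign changes there. Choose $P=\pm\prod_j(\zeta-x_j)$, with at most $N$ real roots, such that $\operatorname{Re}(PG_1)\ge0$ on $U$.

Let $\psi=\psi_1(x)\psi_2(y)$, where both factors are smooth with values in $[0,1]$. We take $\psi_1$ supported in the interior of $U$, and $\psi_2$ even, supported in $(-y_0,y_0)$ and equal to one near zero.

For $\epsilon>0$, the function $W=PG_1+\epsilon$ has positive real part on $U\times[0,t]$ if $t$ is small. Green's formula, subharmonicity of $\log|W|$ and the Cauchy–Riemann equations give

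$$
\iint_{y>t}\log|W|\,\Delta\psi\ \ge\int_{y=t}\psi_1\,\partial_y\log|W|\,dx=\int_{y=t}\psi_1'\arg W\,dx\ \ge-\frac\pi2\|\psi_1'\|_{L^1}.
$$

Let $t\to0$ and then $\epsilon\to0$, using Lemma 3.1. We obtain $\iint_{y>0}\log|PG_1|\,\Delta\psi\ge-C$. On the other hand,

$$\iint_{y>0}\log|\zeta-x_j|\,\Delta\psi=\pi\psi_1(x_j)\le\pi,\qquad\iint_{y>0}y\,\Delta\psi=\int\psi_1.$$

Hence $\pi N\ge k\int\psi_1-o(k)$. Finally, let $\int\psi_1$ approach $|U|$. □

Next we describe what happens without saturation. A sequence of real functions $\phi\in H^1(\mathbb R)$ supported in $[-2,2]$ is said to have *gap $\kappa$* if $\|\phi\|_{H^1}\le k^C$ and

$$\sup_{|\xi|\le\kappa'k}|\mathcal F\phi(\xi)|=O(k^{-\infty})\quad\text{for every }0<\kappa'<\kappa.$$

**Lemma 3.3.** *A competitive sequence that is not saturated has a subsequence along which*

$$\limsup\,\sup_K\big(k^{-1}\log|G|+y\big)<0\quad\text{for every compact }K\subset\Sigma.\tag{3.1}$$

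*Along it, there is $\kappa>1$ such that $\chi v$ has gap $\kappa$ for every real $\chi\in C_c^\infty(-2,2)$.*

*Proof.* Apply Lemma 3.1 to $k^{-1}\log|G|+y$. By (2.4), every subharmonic limit is nonpositive. By the maximum principle, it is either identically zero or everywhere negative. This proves (3.1).

On $(-3,3)\times(0,\frac12)$, the subharmonic function $\log|G|+ky-\log(Ck)$ is nonpositive. By (3.1), it is at most $-ck$ on the top side. Comparison with a negative multiple of $k\cos(\pi x/6)\sinh(\pi y/6)$ gives $\kappa>1$ such that

$$|G|\le Cke^{-\kappa ky}\quad\text{for }|x|\le2,\ 0\le y\le\tfrac12.$$

For a given $n$, multiply $\sum_{j\le n}\chi^{(j)}(x)(iy)^j/j!$ by a cutoff in $y$. This gives an extension $\widetilde\chi$ of $\chi$ that vanishes for $y\ge\frac12$ and satisfies $|\bar\partial\widetilde\chi|\le C_ny^n$. For $|\xi|\le\kappa'k$, Stokes' formula yields

$$\Big|\int\chi Ge^{-i\xi x}dx\Big|\le C_nk\int_0^\infty y^ne^{-(\kappa-\kappa')ky}dy=O(k^{-n}).$$

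Since $v=(G+\overline G)/2$ on $\mathbb R$, the result follows. □

## 4 Saturation of the minimizers

**Proposition 4.1.** *Under (A1)–(A4), every sequence of solutions of Problem 1.1 is saturated.*

We argue by contradiction. Choose the origin of $x$ at a boundary point of $\operatorname{supp}\widehat w$, using the point specified in (A2) if $q\ge1$. After a reflection, $\widehat w$ vanishes just to the left of $0$ and is nonzero just to the right. Throughout this section we work along the subsequence of Lemma 3.3.

Put $a=\min(q,1-q)/20$ if $q<1$, and $a=1/20$ otherwise. We use three scales,

$$\ell=k^{a-1},\qquad L=k^{2a-1},\qquad d=k^{3a-1},$$

and write $I^+$ for the $\ell$-neighborhood of an interval $I$.

A smooth function $\chi$ is *slow* if it is supported in a fixed compact set and $|\chi^{(j)}|\le C_j\ell^{-j}$ for all $j\ge0$. Then $\int_{|\xi|\ge ck}|\mathcal F\chi|$ is negligible for every $c>0$, so multiplication by $\chi$ preserves gaps. All estimates below are uniform over slow functions with the same constants $C_j$.

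The gap of $v$ gives two Poincaré inequalities. First, $\int\chi v$ is negligible for a nonnegative slow bump $\chi$ supported in $[-1,1]$. Hence every interval $I\subset[-1,1]$ of length $\ell$ contains a point where $v$ is negligible, and

$$\ell^{-2}\int_Iv^2\le C\int_I|v'|^2+O(k^{-\infty}).\tag{4.1}$$

Second, for every interval $I\subset[-\frac12,\frac12]$,

$$k^2\int_Iv^2\le C\int_{I^+}|v'|^2+O(k^{-\infty}).\tag{4.2}$$

To see this, take a Schwartz function $\varrho$ of integral one with $\operatorname{supp}\mathcal F\varrho\subset[-1,1]$. Take also $\chi_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. The convolution $k\varrho(k\,\cdot)*(\chi_0v)$ is negligible. Thus, on $I$,

$$v(x)=\int_{|t|<\ell}k\varrho(kt)\big(v(x)-v(x-t)\big)dt+O(k^{-\infty}),$$

and Minkowski's inequality gives (4.2).

The next lemma says that perturbations with gap greater than one can be hidden from the data.

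**Lemma 4.2.** *Let $\phi$ have a gap greater than one and be supported in an interval $I\subset[-1,1]$. Then there is $\nu\in H^1(\Gamma_i)$ with*

$$\|\nu-\phi\|_{H^1(\Gamma_i)}+\|S\nu\|_{H^1(\Gamma_i\setminus I^+)}+e^k\|S\nu\|_{L^2(\Gamma_c)}=O(k^{-\infty}).$$

*Proof.* Choose $1<\kappa_1<\kappa_2$ below the gap. Let $m$ be smooth, equal to $0$ on $(-\infty,\kappa_1]$ and to $1$ on $[\kappa_2,\infty)$. Define

$$\Phi(\zeta)=\frac{e^{-\zeta^2}}\pi\int m(\xi/k)\,\mathcal F(e^{x^2}\phi)(\xi)\,e^{i\xi\zeta}d\xi,\qquad\nu=\operatorname{Re}\Phi|_{\Gamma_i}.$$

Then $|\Phi|\le k^Ce^{-x^2-\kappa_1ky}$ on $\overline\Sigma$, and $\Phi$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$.

The function $e^{x^2}\phi$ has the same gap as $\phi$. Applying to it the multiplier $1-m(\xi/k)-m(-\xi/k)$ gives $e^{x^2}(\phi-\nu)$, which is therefore negligible in $C^1(\mathbb R)$. The Gaussian dominates $\rho^{\pm1}$, so $\nu-\phi$ is negligible in $H^1(\Gamma_i)$.

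Away from the origin, the kernel of the multiplier $m(\xi/k)$ is $O(|x|^{-1}(k|x|)^{-n})$ for every $n$. Hence $\Phi$ is uniformly negligible on $\Gamma_i\setminus I^+$.

Let $H$ be the holomorphic solution of $\gamma^\dagger H-i\,dH/dZ=\Phi$ that vanishes at one endpoint of $\Gamma_i$. It belongs to $C^1(\overline\Omega)$. Integrating this equation along $\Gamma_c$ shows that $H$ and $dH/dZ$ are $O(k^Ce^{-\kappa_1k})$ on $\overline{\Gamma_c}$. Integrating from both endpoints of $\Gamma_i$ then shows that they are negligible on $\Gamma_i\setminus I^+$.

The harmonic function $\operatorname{Re}H-S\nu$ has zero Robin data on $\Gamma_i$, and Neumann data $O(k^Ce^{-\kappa_1k})$ on $\Gamma_c$. Now (2.2) completes the proof. □

We use this to localize the minimization. Let $x_*\to0$ be points to be chosen later, and put

$$D=[x_*-d,x_*+d],\qquad b=\max_D|\widehat h|,\qquad E(\varphi;I)=\int_I\big(a_1|\varphi'|^2+a_2|\varphi|^q\big)dx.$$

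Here $a_1=1/(2\rho z^2)$ and $a_2=\mu\rho|z|^{-q}$ are evaluated at $x_*$. Both are bounded above and below by positive constants.

**Lemma 4.3.** *Let $\phi$ have a gap greater than one, with $\|\phi\|_\infty\to0$. Suppose that it is supported in an interval $I$ with $I^+\subset D$. Then*

$$E(h;I^+)\le(1+Cd^{1/2})E(h+\phi;I^+)+Cd^{-1/2}b^2+O(k^{-\infty}).\tag{4.3}$$

*Proof.* Take $\nu$ from Lemma 4.2, and set
$$\widetilde z=z-S\nu,\qquad\widetilde w=(h+\nu)/\widetilde z.$$
By (2.2), $\|S\nu\|_{H^1(\Gamma_i)}\le Cd^{1/2}$. Thus $\widetilde w\to\widehat w$ uniformly, and $\gamma^\dagger+\widetilde w\in\mathcal A$. Substitution in (1.1) shows that its state is exactly $u(\gamma)+S\nu$. Since $\|r\|_{L^2(\Gamma_c)}\le Ce^{-k}$, the fidelity term changes by $\beta\,O(k^{-\infty})$.

Write
$$R(\varphi;I)=\int_I\Big(\frac{|\varphi'|^2}{2\rho}+\mu\rho|\varphi|^q\Big)dx$$
for the penalty on $I$ divided by $\beta$. Outside $I^+$, the difference $\widetilde w-w$ is negligible in $H^1$. Minimality therefore gives

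$$R(h/z;I^+)\le R\big((h+\phi)/\widetilde z;I^+\big)+O(k^{-\infty}).\tag{4.4}$$

It remains to freeze the coefficients. Let $z_1$ be $z$ or $\widetilde z$. It is bounded in $H^1(D)$, and $|z_1-z(x_*)|\le Cd^{1/2}$ on $D$. For $\varphi\in H^1(I^+)$,

$$\|\varphi z_1'\|_{L^2(I^+)}\le C\|\varphi\|_{L^\infty(I^+)}\le C\min_{I^+}|\varphi|+Cd^{1/2}\|\varphi'\|_{L^2(I^+)}.$$

Expanding $(\varphi/z_1)'$ and using Young's inequality, we find

$$|R(\varphi/z_1;I^+)-E(\varphi;I^+)|\le Cd^{1/2}E(\varphi;I^+)+Cd^{-1/2}\min_{I^+}|\varphi|^2.$$

The set $I^+\setminus I$ contains a point where $v$ is negligible and $\phi=0$. For both $\varphi=h$ and $\varphi=h+\phi$, we thus have $\min_{I^+}|\varphi|\le b+O(k^{-\infty})$. Hence (4.4) implies (4.3). □

A local energy bound follows by Widman's hole-filling argument [18].

**Lemma 4.4.** *Let $\varepsilon\ge k^{-C}$ satisfy $d^{-1/2}b^2\le C\varepsilon\ell$. Suppose that $E(\widehat h;I)\le C\varepsilon|I|$ for all intervals $I\subset D$ with $|I|\ge\ell$. Then, for every interval $I$ in the middle half of $D$,*

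$$E(h;I)+E(v;I)\le C\varepsilon\,(|I|+\ell\log^2k).\tag{4.5}$$

*Proof.* Let $I^{(j)}$ be the $j\ell$-neighborhood of $I$, and put $E_j=E(h;I^{(j)})$. Choose a slow cutoff $\chi$ equal to one on $I^{(j)}$ and supported in $I^{(j+1)}$. Apply (4.3) with $\phi=-\chi v$, so that $h+\phi=\widehat h+(1-\chi)v$. Estimating $\chi'v$ by (4.1), we obtain

$$E_{j+2}\le C_1(E_{j+2}-E_j)+C_1\varepsilon|I^{(j+2)}|$$

with a fixed $C_1>1$. Equivalently,
$$E_j\le(1-1/C_1)E_{j+2}+\varepsilon|I^{(j+2)}|.$$
Iterate this $\lceil\log^2k\rceil$ times. All the intervals stay in $D$, and the remainder is negligible because $E(h;D)\le C$. This bounds $E(h;I)$. The bound for $v=h-\widehat h$ follows. □

*Proof of Proposition 4.1.* We distinguish two cases.

**Case 1: $\widehat w'(0+)\ne0$.** Here we lower the energy by rounding the corner. Take $x_*=0$. Then $b\le Cd$, and $\int_I|\widehat h'|^2\le C(|I|+d^2)$ for $I\subset D$. Since $d^{3/2}\le\ell$, Lemma 4.4 applies with $\varepsilon=1$.

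Put $c_0=\widehat w'(0+)\widehat z(0)\ne0$. From $\widehat h'=\widehat w'\widehat z+\widehat w\widehat z'$ we get

$$\|\widehat h'-c_01_{\{x>0\}}\|_{L^2(-\ell,\ell)}\le C\ell.$$

Fix $1<\kappa_1<\kappa$ and $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For a small fixed $\eta>0$, let

$$\phi(x)=\tau\chi(x/\ell)\cos(\kappa_1kx),\qquad\tau=\frac{\eta c_0}{k^2\ell}=\eta c_0k^{-1-a}.$$

This function has gap $\kappa_1$ and support in $I=[-\ell,\ell]$. Since $\kappa_1<\kappa$, the integral $\int v'\phi'=-\int v\phi''$ is negligible. Also $\|\phi'\|_{L^2}\le C|\tau|k\ell^{1/2}$ and $k\ell^{3/2}\to0$. Therefore $\int h'\phi'=-c_0\tau(1+o(1))$, and

$$E(h+\phi;I^+)-E(h;I^+)\le-2a_1c_0\tau(1+o(1))+C\tau^2k^2\ell+C|\tau|^{\min(q,1)}\ell.$$

The last term is $o(k^{-1-a})$, because $2a<\min(q,1)$. For small $\eta$, the right-hand side is thus at most $-ck^{-1-a}$.

However, (4.3) and (4.5) bound the decrease of energy by
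$$Cd^{1/2}\ell\log^2k+Cd^{3/2}\le Cd^{3/2}.$$
Since $a<1/11$, this is $o(k^{-1-a})$, a contradiction.

**Case 2: $\widehat w'(0+)=0$.** By our choice of origin, $q<1$. We show that the minimizer must oscillate where the true defect is thin, and that stretching these oscillations lowers the energy.

Near $0$, the function $|\widehat w|$ is nonnegative and $C^{1,1}$. Taylor's inequality then gives $|\widehat w'|^2\le C|\widehat w|$, so $|\widehat w|^{1/2}$ is Lipschitz near $0$.

For a small fixed $\eta>0$, define $\tau>0$ by
$$k^2\tau^2=\eta\tau^q.$$
Let $x_*$ be the first positive point at which $|\widehat h|=\tau$. Our choice of $a$ gives $d=o(\tau^{1/2})$. Hence, on $D$ and for intervals $I\subset D$ with $|I|\ge\ell$,

$$\widehat h=\widehat h(x_*)(1+o(1)),\qquad\int_I|\widehat h'|^2\le C\tau|I|+C\tau^2=o(\tau^q|I|).\tag{4.6}$$

Moreover $d^{-1/2}b^2=o(\tau^q\ell)$, so Lemma 4.4 applies with $\varepsilon=\tau^q$.

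For fixed $t\ge1$, let $I_t=[x_*-tL,x_*+tL]$, and denote the average over $I_t$ by $\langle\cdot\rangle_t$. Define

$$X(t)=a_1\tau^{-q}\langle|v'|^2\rangle_t,\qquad Y(t)=a_2\tau^{-q}\langle|h|^q\rangle_t.$$

Both are bounded, by (4.5). Fix $1<\Lambda<\kappa$, and let $\widetilde v$ be either of the functions

$$\tfrac12\tau\cos(2kx),\qquad v\big(x_*+(x-x_*)/\Lambda\big).$$

Choose a slow cutoff $\chi$ equal to one on $I_t$ and supported in $I_t^+$. Then $\phi=\chi(\widetilde v-v)$ tends uniformly to zero. It has gap $\min(2,\kappa)$ in the first case and $\kappa/\Lambda$ in the second.

By (4.1) and (4.5), the energy of $h+\phi$ on the two intervals of length $2\ell$ adjacent to $I_t$ is $O(\tau^q\ell\log^2k)=o(\tau^qL)$. Thus (4.3) and (4.6) yield

$$X(t)+Y(t)\le\frac{E(\widehat h+\widetilde v;I_t)}{\tau^q|I_t|}+o(1).\tag{4.7}$$

For the first choice of $\widetilde v$, the right-hand side is

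$$\frac{a_1\eta}2+\frac{a_2}{2\pi}\int_0^{2\pi}\big(1+\tfrac12\cos\theta\big)^qd\theta+o(1).$$

By strict concavity, we can fix $\eta$ so small that $Y(t)\le a_2(1-c_1)+o(1)$, with $c_1>0$ independent of $t$. On the other hand, $|h|^q\ge|\widehat h|^q-|v|^q$. Together with Hölder's inequality, (4.2) and (4.5), this gives

$$c_1-o(1)\le\langle|v/\tau|^q\rangle_t\le\big(C\eta^{-1}X(t)+o(1)\big)^{q/2}.$$

Hence $X(t)\ge c_2-o(1)$, where $c_2>0$ is independent of $t$.

Now apply (4.7) on $I_{\Lambda t}$ with the second choice of $\widetilde v$. A change of variables and (4.6) give

$$
\begin{aligned}X(\Lambda t)+Y(\Lambda t)&\le\Lambda^{-2}X(t)+Y(t)+o(1)\\&\le X(t)+Y(t)-(1-\Lambda^{-2})c_2+o(1).\end{aligned}
$$

Starting from $t=1$, a fixed number of iterations makes $X+Y$ negative. This is a contradiction. □

## 5 Optimality condition and the upper bound

Let $\gamma$ solve Problem 1.1. The adjoint state $p$ is defined by

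$$\Delta p=0\ \text{ in }\Omega,\qquad\partial_np=-r/\beta\ \text{ on }\Gamma_c,\qquad\partial_np+\gamma p=0\ \text{ on }\Gamma_i.$$

By Lemma 2.3 and local elliptic estimates, $|p|+|\nabla p|\le Ce^k$ on compact subsets of $\Omega\cup\Gamma_i$.

The box constraints are inactive, and the penalty is differentiable in every direction $\varphi\in H^1(\Gamma_i)$ for which $|\varphi|$ is bounded by a multiple of $|w|$. For such $\varphi$,

$$\int_{\Gamma_i}pz\varphi\,ds=\int_{\Gamma_i}\partial_sw\,\partial_s\varphi\,ds+\mu q\int_{\{w\ne0\}}|w|^{q-2}w\varphi\,ds.\tag{5.1}$$

This identity forces $p$ to follow the sign changes of $w$, and we shall count the resulting critical points.

**Proposition 5.1.** *Under (A1)–(A4), every sequence of solutions of Problem 1.1 satisfies $\limsup N_\infty(U)/k\le|U|/\pi$ for every sound interval $U$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this property.

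**Step 1: reflection.** Let $p_0$ solve the adjoint problem with Neumann data $1$ on $\Gamma_c$. It is locally uniformly bounded in $C^1(\Omega\cup\Gamma_i)$. By comparison with the solution for $\overline\gamma$ and Hopf's lemma, it is also locally bounded below by a positive constant.

The quotient $V=p/p_0$ satisfies $\nabla\cdot(p_0^2\nabla V)=0$ in $\Sigma$, and $V_y=0$ on $\mathbb R$. Extend $V$ and $p_0$ evenly to $\Sigma_2=\{|y|<1\}$. The continuous function $g=V_x-iV_y$ then satisfies $|\bar\partial g|\le C|g|$ and $|g|\le Ce^k$ locally in $\Sigma_2$.

We use the similarity principle. On a relatively compact subdomain, let $s_0$ be the Cauchy transform of $\bar\partial g/g$, with this quotient defined as zero where $g=0$. Then $|s_0|\le C$ and $e^{-s_0}g$ is holomorphic. Thus $k^{-1}\log|g|$ differs locally by $O(1/k)$ from a subharmonic function, whose Laplacian is $2\pi/k$ times the counting measure of the zeros of $g$, with multiplicities.

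**Step 2: the sound region.** Let $U$ be any sound interval, and let $I\subset U$ be a component of $\{w\ne0\}$. Taking $\varphi=w1_I$ in (5.1) gives

$$\int_Ipzw\,ds\ge\int_I|\partial_sw|^2ds\ge c\|w\|^2_{L^\infty(I)}.$$

Hence $pz\operatorname{sgn}w\ge c\|w\|_{L^\infty(I)}$ at some point of $I$.

In an alternating chain of points of $U$, all points except possibly the first and last lie in such components. By Rolle's theorem, $g$ therefore has at least $N_\infty(U)-3$ zeros in $U$. Propositions 3.2 and 4.1 and the mean value theorem also give $\max_U|g|\ge c\beta^\sigma$ for each fixed $\sigma>0$ and large $k$.

By Lemma 3.1, along a subsequence $k^{-1}\log|g|$ converges in $L^1_{\rm loc}(\Sigma_2)$ to a subharmonic function $\Theta\le1$. Moreover, $\max_U\Theta\ge0$ for every sound interval. Upper semicontinuity implies

$$\Theta\ge0\quad\text{on }\mathbb R\setminus\operatorname{supp}\widehat w.\tag{5.2}$$

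Since $U$ is compact, weak convergence of the counting measures and Proposition 3.2 give

$$(\Delta\Theta)(U)\ge\limsup\frac{2\pi}kN_\infty(U)\ge2|U|.\tag{5.3}$$

The Laplacian of $|y|$ is twice the length measure on $\mathbb R$. As (5.3) holds for all sound intervals, $\Theta-|y|$ is subharmonic on the connected open set $\Sigma_2\setminus\operatorname{supp}\widehat w$.

**Step 3: the true defect.** Let $\widehat w(x_0)\ne0$. We claim that

$$\limsup_{\zeta\to x_0}\Theta(\zeta)\le0.\tag{5.4}$$

On a fixed interval $I$ around $x_0$ we have $|w|\ge c$. By (5.1) and the boundary condition $p_y=\rho\gamma p$,

$$\Big|\int_Ip\varphi\,dx\Big|+\Big|\int_Ip_y\varphi\,dx\Big|\le C\|\varphi\|_{H^1}\quad\text{for all }\varphi\in H_0^1(I).$$

Fix $\eta\in(0,1)$ and put $t=e^{-\eta k}$. Choose $\varrho\in C_c^\infty(\mathbb R)$ with integral one and with vanishing moments of orders $1,\dots,\lceil1/\eta\rceil$. Let $p_*$ be the convolution of $p$ with $t^{-1}\varrho(\cdot/t)$ in the variable $x$.

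In a fixed small upper half-disc centered at $x_0$, the function $p_*$ is harmonic and $|\nabla p_*|\le Ce^k$. On the diameter, the preceding estimate gives
$$|p_*|+|\nabla p_*|\le Ct^{-3}=Ce^{3\eta k}.$$
In a smaller half-disc, independent of $k$, the harmonic measure of the original semicircle is at most $\eta$. Since $\log|\nabla p_*|$ is subharmonic, we have $|\nabla p_*|\le Ce^{4\eta k}$ there. Integration from the diameter gives the same bound for $p_*$.

On compact subsets of the open half-disc, Taylor's formula and interior estimates give
$$|p-p_*|+|\nabla(p-p_*)|\le Ce^kt^{1/\eta}=C.$$
Now $|g|\le C(|p|+|\nabla p|)$, and $|g|$ is even in $y$. Thus $\Theta\le4\eta$ almost everywhere near $x_0$, and hence everywhere near $x_0$ by the sub-mean value property. This proves (5.4).

**Step 4: the maximum principle.** The subharmonic function $\Theta-|y|$ is bounded above on $\Sigma_2\setminus\operatorname{supp}\widehat w$. Its boundary upper limits are nonpositive on $|y|=1$, and by (5.4) on $\{\widehat w\ne0\}$. By (A2), the remaining boundary points, including infinity, form a finite set.

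For a subharmonic function bounded above on a domain with nonpolar boundary, such a set may be disregarded in the maximum principle [15, Theorem 3.6.9]. Hence $\Theta\le|y|$. By (5.2), equality holds at interior points of this domain, so it holds throughout the domain.

Thus $\Theta=|y|$ almost everywhere in $\Sigma_2$, and $(\Delta\Theta)(U)=2|U|$. The first inequality in (5.3) now gives the assertion. □

*Proof of Theorem 2.1.* Since $N_\sigma\le N_\infty$, Propositions 3.2, 4.1 and 5.1 give (2.1). Uniform convergence is part of Lemma 2.3. Every open interval in $\Gamma_i$ either contains a sound interval or meets $\{\widehat w\ne0\}$. In both cases it meets $\operatorname{supp}w$ for large $k$. This proves the Hausdorff convergence. □

*Proof of Theorem 2.2.* The upper bound for solutions of Problem 1.1 follows from (2.4). Suppose that $\|Sv\|_{L^\infty(B)}\le e^{-k(\omega_B+c)}$ along a subsequence. Choose a closed disc $B'$ in the interior of $B$ on which $\omega<\omega_B+c/2$. By interior estimates and (2.3), the oscillation of $G$ on $B'$ is $O(e^{-k(\omega_B+c)})$.

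By Proposition 4.1, along a further subsequence $k^{-1}\log|G|\to-\omega$ almost everywhere. Take two points of convergence in $B'$ with different values of $\omega$. The values of $G$ at these points differ by at least $e^{-k(\omega_B+c/2)}$ for large $k$, a contradiction.

Now consider minimizers constrained by $w=0$ on a sound interval. They are competitive, and by Proposition 3.2 no subsequence is saturated. Applying Lemma 3.3 to each subsequence shows that (3.1) holds for the whole sequence.

Fix $y_1$ with $\max_B\omega<y_1<1$. Integrate (2.3), as an equation for $Q$, from the level $y=y_1$ to $B$ along the curves $x=\text{const}$. By (2.4) and (3.1),
$$|Q|\le Ce^{-ky_1}+Ce^{-k(\omega_B+c)}\quad\text{on }B.$$
Since $u(\gamma)-u(\widehat\gamma)=\operatorname{Re}Q$, this proves the second assertion. □

## 6 Conclusion

Under (A1)–(A4), $L^q$-regularization does not identify the support of a sparse Robin coefficient in the vanishing-noise limit. False defects of alternating sign appear in every sound interval, and their asymptotic density depends only on $\beta$ and the geometry. For a defect with nonzero slope at an edge, this density is the same for every $q<1$ as for quadratic Tikhonov regularization.

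The theorems concern global minimizers of the undiscretized functional, with comparable parameters and inactive box constraints. They do not contradict the computations in [5], which use a fixed mesh and a very large ratio $\lambda/\beta$. They count sign alternations exactly, but bound the number of components only from below. The heights of the false defects tend to zero, and we do not determine their total length, for which a smaller $q$ may still be an advantage. Unbounded parameter ratios, a one-sided constraint $\gamma\ge\gamma^\dagger$ and the three-dimensional problem are not covered.

## References

[1] H.-P. Blatt, E. B. Saff and M. Simkani, Jentzsch–Szegő type theorems for the zeros of best approximants, *J. London Math. Soc. (2)* **38** (1988), 307–316.

[2] Y. Chen, J. Cheng, S. Lu and M. Yamamoto, Harmonic measures and numerical computation of Cauchy problems for Laplace equations, arXiv:2305.14686 (2023).

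[3] V. Duval and G. Peyré, Exact support recovery for sparse spikes deconvolution, *Found. Comput. Math.* **15** (2015), 1315–1355.

[4] A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, *J. Math. Pures Appl.* **83** (2004), 313–365.

[5] Q. Fan, Y. Jiao, X. Lu and Z. Sun, $L^q$-regularization for the inverse Robin problem, *J. Inverse Ill-Posed Probl.* (2014), DOI 10.1515/jiip-2013-0071.

[6] M. Grasmair, Non-convex sparse regularisation, *J. Math. Anal. Appl.* **365** (2010), 19–28.

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, Berlin, 1990.

[8] J. Huang, J. L. Horowitz and S. Ma, Asymptotic properties of bridge estimators in sparse high-dimensional regression models, *Ann. Statist.* **36** (2008), 587–613.

[9] J. A. Iglesias, G. Mercier and O. Scherzer, A note on convergence of solutions of total variation regularized linear inverse problems, *Inverse Problems* **34** (2018), 055011.

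[10] G. Inglese, An inverse problem in corrosion detection, *Inverse Problems* **13** (1997), 977–994.

[11] K. Ito and K. Kunisch, Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost, *SIAM J. Control Optim.* **52** (2014), 1251–1275.

[12] M. I. Kadec, On the distribution of points of maximal deviation in the approximation of continuous functions by polynomials, *Uspekhi Mat. Nauk* **15** (1960), 199–202.

[13] D. A. Lorenz, S. Schiffler and D. Trede, Beyond convergence rates: Exact recovery with Tikhonov regularization with sparsity constraints, *Inverse Problems* **27** (2011), 085009.

[14] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, 2000.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[16] E. B. Saff, A principle of contamination in best polynomial approximation, in: Lecture Notes in Math. 1354, Springer, Berlin (1988), 79–97.

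[17] Z. Sun, Y. Jiao, B. Jin and X. Lu, Numerical identification of a sparse Robin coefficient, *Adv. Comput. Math.* (2014), DOI 10.1007/s10444-014-9352-5.

[18] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* **5** (1971), 299–308.
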